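\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Cr}{\mathrm{Cr}^{\gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}[1]{\underset{#1}{\rightarrow}}

\begin{document}

\title{Directional H\"older Metric Regularity via a Linear Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ngai, Tron and Th\'era that a condition on a critical limit set of coderivatives ensures directional H\"older metric regularity, together with its stability under differentiable perturbations. We show that their condition is just a power lower bound on the coderivative. The theorem then follows from a linear estimate on a ball, in a slightly stronger form. Short proofs of their slope characterizations and of their Lipschitz perturbation theorem are also given, and their question about the converse is answered in the negative.
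\end{abstract}

\section{Introduction}

Metric regularity bounds the distance to the solutions of an inclusion $y\in F(x)$ by a multiple of the residual $d(y,F(x))$. It grew out of the theorems of Banach, Lyusternik and Graves, and it underlies much of the stability theory of optimization problems; see the monographs \cite{DR,Mor} and the survey \cite{Io00}. In degenerate problems the residual has to be raised to a power. Such H\"older estimates were studied by Borwein and Zhuang \cite{BZ}, Frankowska and Quincampoix \cite{FQ} and Ioffe \cite{Io13}, among others.

One can also ask for the estimate only near a given direction, as in Arutyunov, Avakov and Izmailov \cite{AAI}, Gfrerer \cite{Gf13,Gf14} and Ngai and Th\'era \cite{NT}. Ngai, Tron and Th\'era \cite{NTT} combined the two relaxations. Their main stability result \cite[Theorem 5.1]{NTT} concerns a closed multifunction $F$ between Asplund spaces. If the origin lies outside a certain critical limit set, then $F$ is directionally metrically regular of order $\gamma$, and so is $F+g$ whenever the derivative of $g$ is dominated by the coderivative of $F$.

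The proof in \cite{NTT} first characterizes regularity by slopes of a lower semicontinuous envelope, using Ekeland's principle twice. It returns to the graph by a third use of that principle and applies the fuzzy sum rule to a power of the norm. It then checks that the resulting dual vectors have the right size and are asymptotically aligned with the residuals. We know of no other proof of this theorem. The closest later treatments are those of Cuong and Kruger \cite{CK} for error bounds and of Cuong \cite{Cu} for nondirectional H\"older regularity. They use Ekeland's principle once, but the coderivative criterion \cite[Theorem 3.2]{Cu} still passes through slopes, a chain rule and an alignment estimate.

Our aim is to remove these steps. The observation is that the residual in the definition of the critical limit set is a free variable. It can be chosen \emph{after} the dual vectors, in the right direction and of the right length. The hypothesis therefore reduces to
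\[
m_F(z)\ge\kappa\|z-\bar z\|^{1/\gamma-1}
\]
near the given direction, where $\bar z$ is the reference point and $m_F$ is the least norm of the coderivative on unit vectors. This bound visibly survives the perturbation. On a ball about $z$ of radius a small multiple of $\|z-\bar z\|$ it is a constant lower bound, so the argument for \emph{linear} regularity finishes the proof.

That linear argument (Lemma \ref{linear}) is classical, see \cite{Io00} and \cite[Section 4.1]{Mor}, and we give it in full. The estimate it produces is of the kind introduced by Gfrerer \cite{Gf14} as metric pseudo-regularity, which he studied by means of closely related limit sets. Our contribution is the reduction in Lemma \ref{growth} and the proof built on it. Beyond elementary convex analysis, we quote only Ekeland's principle and the fuzzy sum rule.

The article follows the order of \cite{NTT}. Section 2 fixes the notation. Sections 3 and 4 reprove the slope characterizations \cite[Theorems 3.1--3.3]{NTT} and the Lipschitz perturbation result \cite[Theorem 4.1]{NTT}. Section 5, which is independent of Sections 3 and 4, proves the main theorem and discusses its converse. Section 6 concludes.

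\section{Notations and Preliminaries}

Let $X$ and $Y$ be normed spaces. Points of $X\times Y$ are written $z=(x,y)$, $z_n=(x_n,y_n)$, and $\|z\|=\|x\|+\|y\|$, so that the dual norm is the maximum norm. Open balls are denoted by $B(z,r)$. We put $\cone A=\bigcup_{t\ge0}tA$ and $\inf\emptyset=+\infty$. A multifunction $F:X\rightrightarrows Y$ is \emph{closed} if its graph $\gph F$ is closed.

All the notions below are invariant under translations. We therefore take the reference point of $\gph F$ to be the origin and assume that perturbations satisfy $g(0)=0$. Throughout, we fix
\[
e=(u,v)\in X\times Y,\qquad \gamma\in\,]0,1],\qquad q:=1/\gamma-1\ge0 .
\]
For $\delta>0$, consider the open set
\[
V_\delta(e):=\{z\in\cone B(e,\delta):\ 0<\|z\|<\delta\}.
\]
We write $z_n\dto{e}0$ if, for each $\delta>0$, one has $z_n\in V_\delta(e)$ for all large $n$.

\begin{definition}[\cite{NTT}]
The multifunction $F$ is \emph{metrically $\gamma$-regular at $0$ in the direction $e$}, with \emph{modulus} $\tau>0$, if there is $\delta>0$ such that
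\begin{equation}\label{reg}
d(x,F^{-1}(y))\le\tau\, d(y,F(x))^\gamma
\quad\text{whenever } z\in V_\delta(e)\text{ and } d(y,F(x))^\gamma\le\delta\|z\|.
\end{equation}
\end{definition}

Here the three constants of \cite{NTT} are merged into one, and the point $z=0$, where the inequality is trivial, is left out. The next lemma contains all that we need about directions.

\begin{lemma}\label{dir}
{\rm(i)} For each $\delta>0$ there is $\theta\in\,]0,1/2]$ such that $B(z,\theta\|z\|)\subset V_\delta(e)$ for all $z\in V_\theta(e)$. In particular, if $z_n\dto{e}0$ and $\|z_n'-z_n\|=o(\|z_n\|)$, then $z_n'\dto{e}0$ and $\|z_n'\|/\|z_n\|\to1$.

{\rm(ii)} Let $g:X\to Y$ satisfy $\|g(x)\|\le L\|x\|$ near $0$, and let $g(tu')/t\to a$ as $t\downarrow0$, $u'\to u$. Set
\[
e':=(u,v+a),\qquad S(x,y):=(x,y-g(x)).
\]
If $z_n\dto{e'}0$, then $Sz_n\dto{e}0$, and $\|z_n\|\le(1+L)\|Sz_n\|$ for large $n$.
\end{lemma}

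\begin{proof}
(i) Write $z=tp$ with $t>0$ and $\|p-e\|<\theta$. Each $z'\in B(z,\theta\|z\|)$ satisfies $0<\|z'\|<2\theta$ and $\|z'/t-e\|<\theta+\theta(\|e\|+\theta)$. So any small $\theta$ will do.

(ii) For large $n$, $\|z_n\|\le\|Sz_n\|+L\|x_n\|\le(1+L)\|Sz_n\|$. Thus $0\ne Sz_n\to0$, which settles the case $e=0$. If $e\ne0$, then $e'\ne0$, since $u=0$ forces $a=0$. Write $z_n=t_np_n$ with $t_n>0$ and $p_n\to e'$. Then $t_n\to0$ and $Sz_n/t_n\to e$.
\end{proof}

Our perturbations $g$ are only known to be continuous on some closed ball $U$ about $0$. For closed $F$ we therefore work with
\begin{equation}\label{G}
G(x):=F(x)+g(x)\ \text{ if }x\in U,\qquad G(x):=\emptyset\ \text{ otherwise}.
\end{equation}
This multifunction is closed, agrees with $F+g$ near $0$, and satisfies $G^{-1}(y)\subset(F+g)^{-1}(y)$. Hence regularity estimates for $G$ near the origin carry over to $F+g$.

\section{Slope Criteria for Directional H\"older Metric Regularity}

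Let $f:X\to[0,+\infty]$ be finite at $x$. Its \emph{local} and \emph{nonlocal slopes} at $x$ are
\[
|\nabla f|(x)=\limsup_{\xi\to x,\ \xi\ne x}\frac{f(x)-f(\xi)}{\|x-\xi\|},
\qquad
|\Gamma f|(x)=\sup_{\xi\ne x}\frac{f(x)-f(\xi)}{\|x-\xi\|},
\]
except that, as in \cite{NTT}, both are set to $0$ when $x$ is a local minimizer. For closed $F$, let
\[
\varphi(x,y)=\varphi_F(x,y):=\sup_{r>0}\ \inf_{\xi\in B(x,r)}d(y,F(\xi)).
\]
This function is lower semicontinuous in $x$, is at most $d(y,F(x))$, and vanishes exactly on $\gph F$. It also satisfies $\varphi(x,y)\le\varphi(x,y')+\|y-y'\|$.

Call $(z_n)$ a \emph{test sequence} for $(F,e)$ if $z_n\dto{e}0$ and $0<\varphi^\gamma(z_n)=o(\|z_n\|)$. The two lower limits considered in \cite[Section 3]{NTT} are
\[
\sigma_\Gamma:=\inf\,\liminf_{n\to\infty}|\Gamma\varphi^\gamma(\cdot,y_n)|(x_n),
\qquad
\sigma_\nabla:=\inf\,\liminf_{n\to\infty}|\nabla\varphi^\gamma(\cdot,y_n)|(x_n),
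\]
where the infima run over all test sequences. Clearly $\sigma_\nabla\le\sigma_\Gamma$. We use Ekeland's principle \cite{Ek} in the following form.

\begin{itemize}
\item[(E)] Let $M$ be a complete metric space, let $f:M\to[0,+\infty]$ be lower semicontinuous and finite at $a$, and let $\varepsilon>0$. Then there is $b\in M$ which minimizes $f+\varepsilon d(\cdot,b)$ and satisfies $f(b)+\varepsilon d(a,b)\le f(a)$.
\end{itemize}

Part (i) below is the standard error bound argument of \cite{Io00} and \cite[Proposition 3.1]{CK}. Part (ii) moves along a segment in $Y$, as in \cite[Theorem 3.3]{NTT}. Keeping the step fixed while passing to the limit lets one computation serve for both slopes.

\begin{theorem}\label{slope}
Let $X$ be a Banach space, $Y$ a normed space, and $F:X\rightrightarrows Y$ closed with $0\in F(0)$.
\begin{itemize}
\item[\rm(i)] If $\tau>0$ and $\sigma_\Gamma>1/\tau$, then $F$ is metrically $\gamma$-regular at $0$ in the direction $e$ with modulus $\tau$.
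\item[\rm(ii)] If $F$ has this property with modulus $\tau$, then $\sigma_\Gamma\ge1/\tau$. If moreover $\gamma=1$, then $\sigma_\nabla\ge1/\tau$.
\end{itemize}
Thus directional metric $\gamma$-regularity is equivalent to $\sigma_\Gamma>0$. The condition $\sigma_\nabla>0$ is sufficient, and it is also necessary when $\gamma=1$.
\end{theorem}

\begin{proof}
(i) Suppose $\tau$ is not a modulus. Then there are $z_n\in V_{1/n}(e)$ such that $d_n:=d(y_n,F(x_n))^\gamma$ satisfies $d_n\le\|z_n\|/n$ and $\tau d_n<d(x_n,F^{-1}(y_n))$. Applying (E) to $\varphi^\gamma(\cdot,y_n)$ at $x_n$ with $\varepsilon=1/\tau$, we get $x_n'$ with
\[
\varphi^\gamma(x_n',y_n)\le d_n,\qquad \|x_n'-x_n\|\le\tau d_n,\qquad |\Gamma\varphi^\gamma(\cdot,y_n)|(x_n')\le1/\tau .
\]
The second inequality gives $x_n'\notin F^{-1}(y_n)$. By Lemma \ref{dir}(i), $(x_n',y_n)$ is a test sequence, so $\sigma_\Gamma\le1/\tau$.

(ii) Let $\delta$ be as in \eqref{reg}. Let $z=(x,y)$ be a term of a test sequence and put $\rho:=\varphi(z)>0$. If the index is large, then by Lemma \ref{dir}(i) every $z'\in B(z,2\rho)$ lies in $V_\delta(e)$ and satisfies $(2\rho)^\gamma\le\delta\|z'\|$.

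Choose $(\xi_k,w_k)\in\gph F$ with $\xi_k\to x$ and $\|y-w_k\|\to\rho$. Fix $s\in\,]0,1]$ and set $w_k':=w_k+s(y-w_k)$. For large $k$ we have $(\xi_k,w_k')\in B(z,2\rho)$ and $d(w_k',F(\xi_k))\le s\|y-w_k\|\le2\rho$. So \eqref{reg} gives $\xi_k'\in F^{-1}(w_k')$ with $\|\xi_k'-\xi_k\|\le\tau(s\|y-w_k\|)^\gamma+1/k$. As $\varphi(\xi_k',y)\le\|y-w_k'\|$, we obtain
\[
\limsup_{k\to\infty}\|\xi_k'-x\|\le\tau(s\rho)^\gamma,\qquad
\limsup_{k\to\infty}\varphi(\xi_k',y)\le(1-s)\rho .
\]
Small values of $s$ show that $x$ is not a local minimizer of $\varphi(\cdot,y)$. The value $s=1$ then gives $|\Gamma\varphi^\gamma(\cdot,y)|(x)\ge1/\tau$. When $\gamma=1$, letting $s\downarrow0$ gives $|\nabla\varphi(\cdot,y)|(x)\ge1/\tau$.
\end{proof}

\section{Directional Metric Regularity under Lipschitz Perturbations}

A Lipschitz perturbation lowers the local slope by at most its Lipschitz constant. This familiar fact gives \cite[Theorem 4.1]{NTT} at once. We state explicitly that $F$ is closed, as the proof in \cite{NTT} assumes.

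\begin{theorem}
Let $X$, $Y$, $F$ be as in Theorem \ref{slope}, and let $F$ be metrically $1$-regular at $0$ in the direction $e$ with modulus $\tau$. Let $g:X\to Y$ be $\lambda$-Lipschitz near $0$, with $g(0)=0$ and $\lambda\tau<1$. Suppose that $a=\lim_{t\downarrow0,\,u'\to u}g(tu')/t$ exists. Then $F+g$ is metrically $1$-regular at $0$ in the direction $e'=(u,v+a)$, with any modulus greater than $\tau/(1-\lambda\tau)$.
\end{theorem}

\begin{proof}
Take $G$ as in \eqref{G}. Near the origin, $\varphi_G=\varphi_F\circ S$. By Lemma \ref{dir}(ii), $S$ therefore maps a tail of each test sequence for $(G,e')$ to a test sequence for $(F,e)$. For $x$ and $\xi$ near $0$,
\[
\varphi_G(\xi,y)\le\varphi_F(\xi,y-g(x))+\lambda\|\xi-x\|,
\]
with equality at $\xi=x$. Hence $|\nabla\varphi_G(\cdot,y)|(x)\ge|\nabla\varphi_F(\cdot,y-g(x))|(x)-\lambda$ whenever $\varphi_G(x,y)$ is finite. By Theorem \ref{slope}(ii), the constant $\sigma_\nabla$ of $(G,e')$ is at least $1/\tau-\lambda$. Now apply Theorem \ref{slope}(i).
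\end{proof}

\section{Stability of Directional H\"older Metric Regularity under a Coderivative Condition}

In this section $X$ and $Y$ are Asplund spaces, that is, Banach spaces whose separable subspaces have separable duals. Then $X\times Y$ is Asplund too. The \emph{Fr\'echet normal cone} $N(C,z)$ to a set $C$ at $z\in C$ consists of the functionals $z^*$ with $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $C$. For $z\in\gph F$, the \emph{coderivative} and the \emph{coderivative slope} are
\begin{align*}
D^*F(z)(y^*)&:=\{x^*:\ (x^*,-y^*)\in N(\gph F,z)\},\\
m_F(z)&:=\inf\{\|x^*\|:\ x^*\in D^*F(z)(y^*),\ \|y^*\|=1\}.
\end{align*}
Besides (E), we use the following case of Fabian's fuzzy sum rule \cite[Theorem 2.33]{Mor}.

\begin{itemize}
\item[(F)] Let $C$ be a closed subset of an Asplund space, and let $b\in C$ minimize over $C$ a convex Lipschitz function $h$ defined on the whole space. For each $r>0$ there are $b_1\in B(b,r)$, $b_2\in C\cap B(b,r)$, $b_1^*\in\partial h(b_1)$ and $b_2^*\in N(C,b_2)$ with $\|b_1^*+b_2^*\|\le r$.
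\end{itemize}

\begin{definition}[\cite{NTT}]\label{crit}
The \emph{critical limit set} $\Cr F(0,e)$ consists of the pairs $(w,x^*)\in Y\times X^*$ for which there exist $t_n\downarrow0$, $\varepsilon_n\downarrow0$, unit vectors $(u_n,v_n)\in\cone B(e,\varepsilon_n)$, nonzero $w_n\in Y$, unit vectors $y_n^*\in Y^*$ and
$x_n^*\in D^*F(t_nu_n,\,t_nv_n+t_n^{1/\gamma}w_n)(y_n^*)$
such that
\[
\frac{\langle y_n^*,w_n\rangle}{\|w_n\|}\to1,\qquad
\bigl(w_n,\ t_n^{-q}\|w_n\|^{\gamma-1}x_n^*\bigr)\to(w,x^*).
\]
\end{definition}

The first lemma eliminates $w_n$, and with it the alignment condition.

\begin{lemma}\label{growth}
If $(0,0)\notin\Cr F(0,e)$, then there are $\kappa,\delta>0$ such that
\begin{equation}\label{lower}
m_F(z)\ge\kappa\|z\|^q\quad\text{for all }z\in\gph F\cap V_\delta(e).
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $z_n\in\gph F\cap V_{1/n}(e)$, unit vectors $y_n^*$ and $x_n^*\in D^*F(z_n)(y_n^*)$ with $\|x_n^*\|<\|z_n\|^q/n$. Choose unit vectors $h_n\in Y$ with $\langle y_n^*,h_n\rangle\to1$, and set
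\[
r_n:=\|z_n\|^{1/\gamma}/n,\qquad p_n:=z_n-(0,r_nh_n),\qquad t_n:=\|p_n\|.
\]
As $r_n\le\|z_n\|/n$, Lemma \ref{dir}(i) gives $p_n\dto{e}0$ and $t_n/\|z_n\|\to1$. Put $(u_n,v_n):=p_n/t_n$ and $w_n:=t_n^{-1/\gamma}r_nh_n$. Then $z_n=(t_nu_n,\,t_nv_n+t_n^{1/\gamma}w_n)$, $w_n\to0$, $\langle y_n^*,w_n\rangle/\|w_n\|\to1$, and
\[
t_n^{-q}\|w_n\|^{\gamma-1}\|x_n^*\|=r_n^{\gamma-1}\|x_n^*\|\le n^{-\gamma}\to0 .
\]
Along a subsequence, all the requirements of Definition \ref{crit} hold with $(w,x^*)=(0,0)$, a contradiction.
\end{proof}

The second lemma is the classical linear estimate. It involves neither $\gamma$ nor a direction.

\begin{lemma}\label{linear}
Let $G:X\rightrightarrows Y$ be closed, $z=(x,y)\in X\times Y$, $R>0$ and $0<\varepsilon\le1/4$. If $m_G>4\varepsilon$ on $\gph G\cap B(z,2R)$ and $d(y,G(x))<\varepsilon R$, then
\[
d(x,G^{-1}(y))\le\varepsilon^{-1}d(y,G(x)).
\]
\end{lemma}

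\begin{proof}
Take any $w\in G(x)$ with $\|w-y\|<\varepsilon R$. By (E) there is $b=(\hat x,\hat y)\in\gph G$ which satisfies $\|b-(x,w)\|\le\|w-y\|/\varepsilon$ and minimizes over $\gph G$ the convex function
\[
h(\xi,\omega):=\|\omega-y\|+\varepsilon\|(\xi,\omega)-b\|.
\]
In particular, $\|b-z\|<R+\varepsilon R<2R$.

Suppose $\hat y\ne y$, and apply (F) with $r<\min\{\varepsilon,\ \|\hat y-y\|,\ 2R-\|b-z\|\}$. The second coordinate of $b_1$ differs from $y$, so $b_1^*$ is within $\varepsilon$ of some $(0,\omega^*)$ with $\|\omega^*\|=1$. Hence $b_2^*=(x^*,-y^*)$ satisfies $\|x^*\|\le2\varepsilon$ and $\|y^*\|\ge1-2\varepsilon\ge1/2$. Thus $m_G(b_2)\le4\varepsilon$, although $b_2\in\gph G\cap B(z,2R)$.

This contradiction shows that $\hat y=y$. So $d(x,G^{-1}(y))\le\|\hat x-x\|\le\|w-y\|/\varepsilon$, and it remains to take the infimum over $w$.
\end{proof}

We can now prove the main theorem.

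\begin{theorem}\label{main}
Let $X,Y$ be Asplund spaces and let $F:X\rightrightarrows Y$ be closed, with $0\in F(0)$ and $(0,0)\notin\Cr F(0,e)$. Let $g:X\to Y$ be Fr\'echet differentiable near $0$, with $g(0)=0$. Suppose that, for some $c\in\,]0,1[$ and $\delta>0$,
\begin{equation}\label{dom}
\|Dg(x)\|\le c\,m_F(x,y)\quad\text{for all }(x,y)\in\gph F\cap V_\delta(e).
\end{equation}
Then $F+g$ is metrically $\gamma$-regular at $0$ in the direction $e'=(u,v+Dg(0)u)$. In particular, $F$ is metrically $\gamma$-regular at $0$ in the direction $e$. More precisely, there are $K,\eta>0$ such that, with $\rho:=d(y,(F+g)(x))$,
\begin{equation}\label{pseudo}
d(x,(F+g)^{-1}(y))\le K\|z\|^{-q}\rho
\quad\text{whenever }z\in V_\eta(e')\text{ and }\rho^\gamma\le\eta\|z\|.
\end{equation}
\end{theorem}

\begin{proof}
Take $G$ as in \eqref{G}, with $U$ so small that $g$ is differentiable and satisfies $\|g(x)\|\le L\|x\|$ on $U$, for some $L$. Let $S(x,y)=(x,y-g(x))$.

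\smallskip
\emph{Step 1: the bound \eqref{lower} passes to $G$.} Let $z\in\gph G$, with $x$ interior to $U$ and $Sz\in V_\delta(e)$. Let $x^*\in D^*G(z)(y^*)$ with $\|y^*\|=1$. As $(\xi,\omega)\to Sz$ in $\gph F$, the point $(\xi,\omega+g(\xi))\in\gph G$ is at distance $O(\|(\xi,\omega)-Sz\|)$ from $z$. Therefore
\[
\langle x^*,\xi-x\rangle-\langle y^*,\omega+g(\xi)-y\rangle\le o(\|(\xi,\omega)-Sz\|).
\]
Expanding $g$ at $x$ gives the usual sum formula $x^*-Dg(x)^*y^*\in D^*F(Sz)(y^*)$. So $m_F(Sz)$ is finite, and $m_F(Sz)\le\|x^*\|+c\,m_F(Sz)$ by \eqref{dom}. It follows that
\[
m_G(z)\ge(1-c)\,m_F(Sz).
\]
Take $\kappa$ from Lemma \ref{growth} and put $\kappa':=(1-c)\kappa(1+L)^{-q}$. By Lemma \ref{dir}(ii), every sequence $z_n\dto{e'}0$ in $\gph G$ eventually satisfies $m_G(z_n)\ge\kappa'\|z_n\|^q$. Hence, for some $\delta'>0$,
\[
m_G(z)\ge\kappa'\|z\|^q\quad\text{for all }z\in\gph G\cap V_{\delta'}(e').
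\]

\emph{Step 2: the linear estimate on a ball.} Take $\theta$ from Lemma \ref{dir}(i) for $\delta'$ and $e'$, and fix $\alpha\in\,]0,1/4]$ with $4\alpha<2^{-q}\kappa'$. Given $z\in V_\theta(e')$, set
\[
\varepsilon:=\alpha\|z\|^q\le1/4,\qquad R:=\theta\|z\|/2 .
\]
The points of $B(z,2R)$ lie in $V_{\delta'}(e')$ and have norm greater than $\|z\|/2$. By Step 1, $m_G>4\varepsilon$ on $\gph G\cap B(z,2R)$. Since $\varepsilon R=\frac12\alpha\theta\|z\|^{1/\gamma}$, Lemma \ref{linear} gives \eqref{pseudo} with $K=1/\alpha$ and any sufficiently small $\eta$.

Finally, $\rho^\gamma\le\eta\|z\|$ implies $\rho=(\rho^\gamma)^{1+q}\le\eta^q\|z\|^q\rho^\gamma$. So \eqref{pseudo} yields metric $\gamma$-regularity with modulus $K\eta^q$. The assertion about $F$ is the case $g=0$.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 5.1]{NTT}, which is stated for $\gamma<1$ and without \eqref{pseudo}. We read ``differentiable'' in that statement in the Fr\'echet sense, as required by the coderivative sum formula used in its proof. No continuity of $Dg$ is needed. When $\gamma<1$, letting $\eta\downarrow0$ shows that \emph{every} $\tau>0$ is a modulus.
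\end{remark}

It is asked in \cite{NTT} whether the converse of the theorem holds in general. What the hypothesis characterizes is in fact the stronger estimate \eqref{pseudo}. The following statement is a counterpart, for the set $\Cr F(0,e)$, of the limit set criteria for pseudo-regularity in \cite{Gf14}.

\begin{proposition}\label{equiv}
For a closed multifunction $F$ between Asplund spaces with $0\in F(0)$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $(0,0)\notin\Cr F(0,e)$;
\item[\rm(b)] \eqref{lower} holds for some $\kappa,\delta>0$;
\item[\rm(c)] \eqref{pseudo} holds with $g=0$ for some $K,\eta>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Lemma \ref{growth} and Step 2 above give (a)$\Rightarrow$(b)$\Rightarrow$(c).

(c)$\Rightarrow$(b). Let $z\in\gph F\cap V_\eta(e)$ and $x^*\in D^*F(z)(y^*)$ with $\|y^*\|=1$. Let $h\in Y$ be a unit vector. For small $s>0$, (c) applies at $(x,y-sh)$ and gives $x_s\in F^{-1}(y-sh)$ with $\|x_s-x\|\le2K\|z\|^{-q}s$. By the definition of a normal, $\langle x^*,x_s-x\rangle+s\langle y^*,h\rangle\le o(s)$. Hence $\langle y^*,h\rangle\le2K\|z\|^{-q}\|x^*\|$. Taking the supremum over $h$, we get \eqref{lower} with $\kappa=1/(2K)$.

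(b)$\Rightarrow$(a). Consider sequences as in Definition \ref{crit} with $w_n\to0$. By Lemma \ref{dir}(i), the points $z_n:=(t_nu_n,\,t_nv_n+t_n^{1/\gamma}w_n)$ satisfy $z_n\dto{e}0$ and $\|z_n\|/t_n\to1$. For large $n$ we have $t_n^{-q}\|w_n\|^{\gamma-1}\|x_n^*\|\ge\kappa(\|z_n\|/t_n)^q$, and the right side tends to $\kappa>0$.
\end{proof}

The converse of the theorem itself is false for every $\gamma<1$. For $\gamma=1/3$ the mapping below is, up to a linear change of variables, the one used in \cite[Section 3]{NTT} to discuss local slopes.

\begin{example}
Let $\gamma<1$, $e=0$ and $\psi(s):=\sign(s)|s|^{1/\gamma}$. Define $F(x_1,x_2):=\psi(x_1)$ on the Euclidean plane. Then $m_F(x,F(x))=\psi'(x_1)$ vanishes on the line $x_1=0$. By Proposition \ref{equiv}, $(0,0)\in\Cr F(0,e)$.

Now let $g$ be any perturbation as in Theorem \ref{main}, possibly zero, and put $H:=F+g$. By \eqref{dom}, there is $r>0$ such that $s\mapsto H(s,x_2)-(1-c)\psi(s)$ is nondecreasing on $[-r,r]$ whenever $|x_2|\le r$. Thus, for $-r\le s\le s'\le r$,
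\[
H(s',x_2)-H(s,x_2)\ge(1-c)\bigl(\psi(s')-\psi(s)\bigr)\ge(1-c)\Bigl(\frac{s'-s}{2}\Bigr)^{1/\gamma}.
\]
For $(x,y)$ near the origin, the intermediate value theorem therefore gives $s\in[-r,r]$ with $H(s,x_2)=y$, and then $|s-x_1|\le2(1-c)^{-\gamma}|y-H(x)|^\gamma$. So $F$ and all its admissible perturbations are metrically $\gamma$-regular at $0$, although the limit set condition fails.
\end{example}

\section{Conclusions}

The mixed coderivative-tangency condition of Ngai, Tron and Th\'era is equivalent to the lower bound \eqref{lower}. Once this is seen, their stability theorem needs one application of Ekeland's principle and one of the fuzzy sum rule, both within a linear estimate. Slopes, envelopes, chain rules and alignment estimates play no part in the proof. The condition characterizes the weighted linear estimate \eqref{pseudo}, which for $\gamma<1$ is strictly stronger than directional H\"older metric regularity.

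\begin{thebibliography}{99}

\bibitem{DR}
Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)

\bibitem{Mor}
Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I: Basic Theory. Springer, Berlin (2006)

\bibitem{Io00}
Ioffe, A.D.: Metric regularity and subdifferential calculus. Russian Math. Surveys \textbf{55}, 501--558 (2000)

\bibitem{BZ}
Borwein, J.M., Zhuang, D.M.: Verifiable necessary and sufficient conditions for openness and regularity of set-valued and single-valued maps. J. Math. Anal. Appl. \textbf{134}, 441--459 (1988)

\bibitem{FQ}
Frankowska, H., Quincampoix, M.: H\"older metric regularity of set-valued maps. Math. Program. \textbf{132}, 333--354 (2012)

\bibitem{Io13}
Ioffe, A.D.: Nonlinear regularity models. Math. Program. \textbf{139}, 223--242 (2013)

\bibitem{AAI}
Arutyunov, A.V., Avakov, E.R., Izmailov, A.F.: Directional regularity and metric regularity. SIAM J. Optim. \textbf{18}, 810--833 (2007)

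\bibitem{Gf13}
Gfrerer, H.: On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. Set-Valued Var. Anal. \textbf{21}, 151--176 (2013)

\bibitem{Gf14}
Gfrerer, H.: On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. Set-Valued Var. Anal. \textbf{22}, 79--115 (2014)

\bibitem{NT}
Ngai, H.V., Th\'era, M.: Directional metric regularity of multifunctions. Math. Oper. Res. \textbf{40}, 969--991 (2015)

\bibitem{NTT}
Ngai, H.V., Tron, N.H., Th\'era, M.: Directional H\"older metric regularity. J. Optim. Theory Appl. \textbf{171}, 785--819 (2016). Statements are cited from arXiv:1508.01930

\bibitem{CK}
Cuong, N.D., Kruger, A.Y.: Error bounds revisited. arXiv:2012.03941 (2020)

\bibitem{Cu}
Cuong, N.D.: Lyusternik--Graves theorem for H\"older metric regularity. arXiv:2311.16731 (2023)

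\end{thebibliography}

\end{document}
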